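# Constant-Space Elimination Attains the Limiting Treewidth of a Dynamic Bayesian Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable elimination on a dynamic Bayesian network (DBN) can run in space independent of the number $T$ of time slices, provided that the elimination order sweeps through time. Darwiche showed that one class of such orders has width between $w_t$ and $w_t+n-1$, where $n$ is the slice size and $w_t$ is the temporal bandwidth. Later work obtained better orders by sweeping with a smaller interface. We show that the restriction to constant space need not cost any width on long time spans. Let $\tau$ be the limit, as $T$ grows, of the treewidth of the unrolled network. For every DBN whose slices share one structure and whose edges advance by at most one slice, we construct in polynomial time a graph on at most $2n$ nodes whose treewidth is exactly $\tau$. Given an optimal elimination order for this graph, any $m\le n$ marginals can be computed in $O(n\exp(\tau))$ space and $O(n\exp(\tau)(T+m))$ time. No elimination order of the unrolled network has smaller width once $T\ge 4n(\tau+1)$, or once $T\ge 3(\tau+1)$ if the slices are connected. We prove the same optimality for the largest table when variables have different cardinalities. We also show that, on long spans, constant space suffices to compute the probability of evidence with at most $1+\varepsilon$ times as many additions as the best elimination order.

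**Keywords:** Dynamic Bayesian networks, variable elimination, treewidth, periodic graphs, space complexity.

## 1 Introduction

A dynamic Bayesian network (DBN) describes a stochastic process by repeating a *slice* of $n$ discrete variables over time. We write $X_j^t$ for the copy of variable $X_j$ in slice $t$, and call the network on slices $1,\dots,T$ the *$T$-expansion*. Following Darwiche [6], we assume that all slices have the same structure and that an edge either stays in its slice or points to the next one. Unlike [6], we do not require a slice to be connected.

Prediction and diagnosis ask for the marginals of some variables given evidence at other times. An elimination order of width $w$ answers such queries in time exponential in $w$, and the least possible width is the treewidth of the expansion. The span $T$ is usually large, so one wants a *constant-space* algorithm, whose memory does not depend on $T$. This has been achieved by constraining the order, which raises the question of how much width the constraint costs.

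The slice-by-slice orders of Kjærulff [8] have width at least the *interface width* $w_i$ when slices are connected [6]. Here $w_i$ counts the variables of a slice that have a neighbor in the preceding slice of the moral graph. Darwiche worked instead with the *temporal bandwidth* $w_t$, the number of variables that have a child in the following slice; see also [11]. His main result [6, Theorem 4] is an algorithm, DVE, that computes $m$ marginals of one slice in $O(n\exp(w))$ space and $O(n\exp(w)(T+m))$ time, where
$$w_t\le w<w_t+n .$$
He also observed experimentally that constrained orders tend to beat those of an unconstrained heuristic.

The closest later work changes the interface. Bilmes and Bartels [2] let it stretch over several slices and search for the best one in exponential time. They leave open to experiment how many slices the order should take to repeat, and whether to score an interface by its size or by the triangulation it leads to. Chopin and Wuillemin [5] find a minimum interface in polynomial time by a minimum cut, and derive from it an order with a guarantee on its quality. Sweeping with a minimum interface is therefore an existing idea. As far as we know, it has not been shown to compete with the best *unconstrained* order, which need not be periodic and may join variables that are far apart in time.

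We prove that it does. Let $\tau$ be the limiting treewidth of the expansions. Our main results are the following.

1. Take any smallest interface that can be advanced one time step at a time. Keep the part of the moral graph between this interface and its next position, and complete both ends within each connected component. The resulting graph has at most $2n$ nodes and treewidth exactly $\tau$ (Theorem 1).
2. Given an optimal order for this graph, the time and space bounds of DVE hold with $w=\tau$. No order has smaller width when $T\ge4n(\tau+1)$, or when $T\ge3(\tau+1)$ and slices are connected (Theorem 2).

For width, this settles both choices in [2] within our model: a period of one slice suffices, and every smallest interface is optimal.[^1] We also treat a first slice with its own structure, the size of the largest table, and the total number of additions. All optimality claims are relative to elimination orders.

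Section 2 reviews variable elimination and its costs. Section 3 gives the forward algorithm and the formula for $\tau$. Section 4 adds a backward pass and states the main algorithmic result. Section 5 turns to table sizes and total work, and Section 6 concludes. All proofs are in Appendix A.

[^1]: Bilmes and Bartels report a template on which constrained elimination misses the optimum. Their setting differs from ours. A template may have both a special beginning and a special end, and their schemes make an entire interface into one clique.

## 2 Variable Elimination

To eliminate a variable, one multiplies the tables that mention it and sums it out of the product. Evidence $\mathbf e$ is entered by zeroing the inconsistent entries of the conditional probability tables (CPTs). We assume $Pr(\mathbf e)>0$ whenever marginals are requested. As in [6], evidence can be looked up when needed, time counts operations on table entries, and space counts stored entries. The notation $\exp(w)$ bounds the size of a table over $w+1$ variables.

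A *triangulation* of a graph is a chordal supergraph on the same nodes. A *clique* is any set of pairwise adjacent nodes. An order is *perfect* for a graph if the later neighbors of every node form a clique. We use these standard facts [7].

- Every elimination order is perfect for the triangulation formed by its fill-in edges. The table built when $v$ is eliminated is over $v$ and its later neighbors in that triangulation.
- A chordal graph $K$ has a perfect order ending with any prescribed clique. If all tables are over cliques of $K$, elimination in a perfect order keeps them so.
- The maximal cliques of a chordal graph are the nodes of a *clique tree*, in which the cliques containing any given variable form a subtree.
- The intersection graph of a finite family of subtrees of a tree is chordal. If the subtrees intersect pairwise, they have a common node (the Helly property).

Let $d_v\ge2$ be the cardinality of $v$, and let $\|\mathbf Q\|=\prod_{v\in\mathbf Q}d_v$. A chordal graph has three costs, where $\mathbf Q$ ranges over its nonempty cliques:
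$$\text{width}=\max_{\mathbf Q}|\mathbf Q|-1,\qquad \text{peak}=\max_{\mathbf Q}\|\mathbf Q\|,\qquad \text{work}=\sum_{\mathbf Q}\prod_{v\in\mathbf Q}(d_v-1).$$
The peak is the size of the largest table, and the work is the number of additions. Indeed, if $v$ has later neighbors $\mathbf N$, summing it out takes $(d_v-1)\|\mathbf N\|$ additions, which is the contribution of the cliques whose first variable is $v$. It follows that the total size of the product tables is at most twice the work.

For any graph $\Gamma$, we write $\mathrm{tw}(\Gamma)$, $\mathrm{pk}(\Gamma)$ and $\mathrm{wk}(\Gamma)$ for the minima of these costs over its triangulations, or equivalently over its elimination orders.

Let $G_T$ be the moral graph of the $T$-expansion. Let $G$ be the moral graph of the network unrolled over all $t\in\mathbb Z$, and let $G[a,b]$ be its subgraph induced by slices $a,\dots,b$. A *component* always means a connected component of $G$. An edge of $G$ joins equal or consecutive slices, and
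$$G[1,T-1]\subseteq G_T\subseteq G[1,T].\tag{1}$$
Thus $\mathrm{tw}(G_T)$ is nondecreasing, and it is below $2n$ by slice-by-slice elimination. Its limit is the *limiting treewidth* $\tau$.

## 3 Prediction

We allow each variable to run ahead of the sweep, or behind it, by a fixed number of slices.

**Definition 1** *A lag vector is a vector $r\in\mathbb Z^n$. Its past at step $s$ is $\mathbf A^s=\{X_j^t:t\le s+r_j\}$. Its frontier $\mathbf F^s$ is the set of variables outside $\mathbf A^s$ that are adjacent in $G$ to a variable of $\mathbf A^s$. A lag vector is narrowest if it minimizes $|\mathbf F^0|$, and lightest if it minimizes $\|\mathbf F^0\|$.*

Frontiers are the interfaces with which we sweep. To describe them, let $E$ be the set of pairs $(i,j)$ such that $X_i^0$ is equal or adjacent to some $X_j^e$, and let $\delta_{ij}\in\{-1,0,1\}$ be the largest such $e$. Then
$$\mathbf A^s\cup\mathbf F^s=\{X_j^t:t\le s+r'_j\},\qquad\text{where } r'_j=\max_{i:(i,j)\in E}(r_i+\delta_{ij})\ge r_j.\tag{2}$$
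We call $D=\max_j r'_j-\min_j r_j$ the *spread* of $r$.

**Definition 2** *Fix a lag vector and a period $p\ge1$. The variables of stage $s$ are*
$$\mathbf Z^s=(\mathbf A^{sp}\cup\mathbf F^{sp})\setminus\mathbf A^{(s-1)p}.$$
*The period graph $H_p$ is the subgraph of $G$ induced by $\mathbf Z^1$, with $\mathbf F^0\cap C$ and $\mathbf F^p\cap C$ each made into a clique for every component $C$. We write $H=H_1$.*

By (2), $H_p$ has $np+|\mathbf F^0|$ nodes. Periods greater than one are needed only in Theorem 5.

**Proposition 1** *There is a narrowest lag vector with $D\le2n-1$, and it can be computed together with $H$ in time polynomial in $n$. Its frontier has at most $\min(w_t,w_i)$ variables, so $H$ has at most $2n$ nodes. There is also a lightest lag vector with $D\le2n-1$.*

The optimization behind this proposition is classical. It is a form of register minimization by retiming [10], and its dual is a periodic flow problem of the kind solved by Orlin [12].

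Now let $K$ be a triangulation of $H_p$. We delete any edges of $K$ between different components, which leaves a triangulation. Let $K^s$ be the copy of $K$ shifted onto $\mathbf Z^s$. Treating the components separately, we obtain a perfect order of $K^s$ that ends with $\mathbf F^{sp}$, and another that ends with $\mathbf F^{(s-1)p}$. These orders are stored once and shifted as needed.

Assign each CPT to the least stage $s$ for which its family in the infinite network meets $\mathbf A^{sp}$. The family is a clique of $G$, so it lies in $\mathbf Z^s$. By periodicity, a stage receives at most $np$ CPTs. Variables and CPTs outside the $T$-expansion are skipped.

Algorithm PVE_PD (periodic variable elimination for prediction) starts with an empty set $\Sigma$ of tables. For each stage $s$ that meets the expansion, in increasing order, it does the following.

1. Generate the CPTs of stage $s$, with evidence entered, and put them in $\Sigma$.
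2. Eliminate $\mathbf Z^s\setminus\mathbf F^{sp}$, following a perfect order of $K^s$ that ends with $\mathbf F^{sp}$.
3. For each component $C$, multiply the remaining tables over variables of $C$ into one table $\alpha_C^s$. Multiply all scalars together.

**Proposition 2** *Let $r$ be narrowest or lightest. Then* PVE_PD *computes $Pr(\mathbf e)$ with $O(nT)$ table operations while holding $O(np)$ tables. Every table of stage $s$ is over a clique of $K^s$. In particular, $\mathrm{tw}(G_T)\le\mathrm{tw}(H)$ and $\mathrm{pk}(G_T)\le\mathrm{pk}(H)$ for all $T$.*

Our central structural result is the converse inequality.

**Theorem 1** *For every narrowest lag vector, $\mathrm{tw}(H)=\tau$. Moreover, $\mathrm{tw}(G_T)=\tau$ for all $T\ge4n(\tau+1)$. If the slices are connected, this holds for all $T\ge3(\tau+1)$.*

Here is the idea. A narrowest frontier is crossed by disjoint paths running from the distant past to the distant future, one through each of its variables. Two such paths in the same component are connected to each other again and again as time passes. Any triangulation of small width must therefore put an edge between them, both before and after the period. Contracting the paths onto the two ends of the period then gives a triangulation of $H$ of no greater width.

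The ingredients have precedents for static graphs: edges forced by many disjoint paths [3], separators that can be completed because of a clique minor [4], and the rerouting of a tree decomposition along disjoint paths [1]. We find the clique minor in the unknown triangulation. It need not exist in $G$, which may be planar.

**Example.** Take variables $U,Y_1,\dots,Y_k,W_1,\dots,W_k$ and edges
$$U^t\to U^{t+1},\qquad U^t\to Y_j^t,\qquad U^t\to W_j^t,\qquad Y_j^t\to W_j^{t+1}.$$
The slices are connected and $w_t=w_i=k+1$, so DVE has width greater than $n/2$. Give the $W_j$ lag 1 and all other variables lag 0. Then $\mathbf F^0=\{U^1\}$. Eliminating the $W_j^{s+1}$, then the $Y_j^s$, then $U^s$ has width $\tau=2$. Gaps of this kind motivated [2]. Theorem 1 says that none remains once a narrowest frontier is used.

The threshold for connected slices has the right order of growth. Let each slice be a directed path, and add all edges $X_j^t\to X_j^{t+1}$. Then $G$ contains an $n\times n$ grid, so $\tau\ge n$. Eliminating all copies of $X_1$, then all copies of $X_2$, and so on gives $\mathrm{tw}(G_T)<2T$. Hence $\mathrm{tw}(G_T)=\tau$ requires $T>\tau/2$.

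## 4 Diagnosis

Let $p=1$. The same triangulation supports a backward sweep. Algorithm PVE_DG visits the stages in decreasing order. In Step 2 it eliminates $\mathbf Z^s\setminus\mathbf F^{s-1}$, following a perfect order that ends with $\mathbf F^{s-1}$. Step 3 then produces tables $\beta_C^s$ over variables of $\mathbf F^{s-1}\cap C$. An absent table is read as the constant 1.

The two sweeps combine into algorithm PVE. For each query variable $X$, let $C$ be its component and let $s$ be a stage containing it.

1. Run PVE_PD, saving $\alpha_C^{s-1}$ for each query.
2. Run PVE_DG, saving $\beta_C^{s+1}$ for each query.
3. For each query, take its two saved tables and the CPTs of stage $s$ that lie in $C$, with evidence entered. Eliminate all variables except $X$, following a perfect order of $K^s$ that ends with $X$, and normalize.

**Theorem 2** *Take a narrowest lag vector and a triangulation of $H$ of width $w$. For every $T$, algorithm* PVE *computes the posterior marginals of any $m\le n$ variables in $O(n\exp(w))$ space and $O(n\exp(w)(T+m))$ time. An optimal triangulation of $H$ has $w=\tau$. No elimination order of the $T$-expansion has smaller width than this if $T\ge4n(\tau+1)$, or if $T\ge3(\tau+1)$ and the slices are connected.*

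These are the bounds of [6, Theorem 4], with the optimal width in place of the range $w_t\le w<w_t+n$. They do not include the cost of triangulating $H$. Optimal triangulation is NP-hard in general, but it is done only once, on at most $2n$ nodes. Approximation guarantees carry over as well. For instance, Korhonen's algorithm [9] applied to $H$ gives $w\le2\tau+1$ in $2^{O(\tau)}n$ time.

DBNs are often defined with a separate network for the first slice [11]. This can be accommodated at the cost of a factor $n$ in space. Let $G_T^\circ$ be the moral graph of such an expansion, and define $G$ and $H$ from the repeating structure. Choose a narrowest lag vector with $D\le2n-1$, shifted so that $\min_j r_j=1$.

Let $\mathbf Z^\circ$ consist of the variables of $\mathbf A^0\cup\mathbf F^0$ in slices $t\ge1$. It lies in slices $1,\dots,D+1$, so it has at most $2n^2$ variables. Let $H^\circ$ be the subgraph of $G^\circ_{D+2}$ induced by $\mathbf Z^\circ$, with each $\mathbf F^0\cap C$ made into a clique.

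**Theorem 3** *Let the first slice have an arbitrary structure, and put $\tau^\circ=\max(\mathrm{tw}(H^\circ),\mathrm{tw}(H))$. Then $\mathrm{tw}(G_T^\circ)\le\tau^\circ$, with equality for $T\ge4n(\tau^\circ+1)$. Given optimal triangulations of $H^\circ$ and $H$, any $m\le n$ marginals can be computed in $O(n^2\exp(\tau^\circ))$ space and $O(n\exp(\tau^\circ)(T+m))$ time.*

## 5 Table Sizes and Total Work

We return to DBNs whose slices all have the same structure. When cardinalities differ, an order of minimum width may build needlessly large tables. Let $P=\lim_T\mathrm{pk}(G_T)$. Weighing the frontier is enough to attain $P$.

**Theorem 4** *For every lightest lag vector, $\mathrm{pk}(H)=P$. Moreover, $\mathrm{pk}(G_T)=P$ for all $T\ge4n\log_2P$. Given a triangulation of $H$ of minimum peak,* PVE *computes any $m\le n$ marginals in $O(nP)$ space and $O(nP(T+m))$ time.*

An unconstrained order might still save time by building its large tables only rarely. A longer period recovers almost all of this saving.

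**Theorem 5** *Take a lightest lag vector with $D\le2n-1$, and let $0<\varepsilon\le1$. There is a period*
$$p=O\!\left(\frac n\varepsilon\log\frac{nP}{\varepsilon}\right)$$
*with the following property. Given a triangulation of $H_p$ of minimum work,* PVE_PD *computes $Pr(\mathbf e)$ in $O(npP)$ space, and for every $T\ge10p/\varepsilon$ it performs at most $(1+\varepsilon)\,\mathrm{wk}(G_T)$ additions.*

## 6 Conclusion

The experiments of [6] suggested that constant-space orders carry no penalty in practice. We have shown that, for width and for the largest table, suitably chosen constant-space orders carry no penalty even against optimal unconstrained orders, once the span exceeds an explicit threshold. The search for a minimum-width order for all such spans reduces to one assignment problem and one triangulation of a graph with at most $2n$ nodes. For the number of additions we obtained a factor $1+\varepsilon$. We do not know whether some finite period always attains the optimal number of additions per slice exactly.

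## A Proofs

Let $\rho$ be the least nonnegative integer such that any two variables of a slice $t$ that lie in the same component are joined by a path in $G[t-\rho,t+\rho]$. If the slices are connected, then $\rho=0$.

**Lemma 1** *Every DBN has $\rho\le n-1$.*

Let $\Pi_h$ be the partition of slice 0 given by connectivity in $G[0,h]$. We obtain $\Pi_{h+1}$ from connectivity in $G[0,1]$, after identifying the variables of slice 1 according to the shifted copy of $\Pi_h$. So $\Pi_{h+1}$ is a fixed function of $\Pi_h$, and the sequence is constant as soon as two consecutive terms agree. It can only coarsen, so it is constant from $h=n-1$ on. The same holds for $G[-h,0]$.

A path between two variables of slice 0 splits, at its visits to that slice, into pieces that each stay on one side of it. Each piece can be replaced by a path in $G[0,n-1]$ or in $G[1-n,0]$. □

Put $c_j=\log_2d_{X_j}$ and consider the linear program
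$$\text{minimize }\sum_j c_j(y_j-r_j)\quad\text{subject to}\quad y_j-r_i\ge\delta_{ij}\ \text{ for all }(i,j)\in E.\tag{3}$$
It is feasible, and it is bounded because $\delta_{jj}\ge0$. Its constraints are differences with integer bounds, so it has an integer optimum. Every optimum has $y=r'$, and for integer $r$ the objective is then $\log_2\|\mathbf F^0\|$ by (2). Thus the integer optima are exactly the pairs $(r,r')$ with $r$ lightest.

A narrowest lag vector is a lightest one when all cardinalities are replaced by 2. Under this replacement, peak equals $2^{\text{width}+1}$. We use this to obtain statements about width from statements about peak.

A *splitting* assigns to each variable $v$ finitely many *atoms* $a$, with real sizes $d_a>1$ whose product is $d_v$. We write $\bar a$ for the variable of atom $a$, and $\bar B$ for the set of variables of a set $B$ of atoms. Atoms are used only in the analysis.

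**Lemma 2** *Let $r$ be lightest. There are a splitting of the variables of $G$ and a size-preserving bijection $\sigma$ on the atoms with these properties.*

1. *The variables of $a$ and $\sigma a$ are equal or adjacent.*
2. *If $\bar a\in\mathbf F^s$ and $k\ge1$, then the variable of $\sigma^{-k}a$ lies in $\mathbf A^s$, and the variable of $\sigma^ka$ lies outside $\mathbf A^s\cup\mathbf F^s$.*
3. *If $\bar a\in\mathbf F^s$, the backward ray $a,\sigma^{-1}a,\dots$ visits every slice up to that of $\bar a$, and the forward ray $a,\sigma a,\dots$ visits every slice from that of $\bar a$ on.*

*Consequently, at most $n$ components meet $\mathbf F^s$, and at most one does if the slices are connected.*

The dual of (3) maximizes $\sum\delta_{ij}f_{ij}$ over $f\ge0$ supported on $E$, subject to $\sum_jf_{ij}=c_i$ and $\sum_if_{ij}=c_j$. Let $f$ be optimal. By complementary slackness, $f_{ij}>0$ implies $r'_j=r_i+\delta_{ij}$.

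Since $f$ is a circulation, it is a sum of finitely many simple directed cycles $\gamma$, loops included, with coefficients $x_\gamma>0$. Give $X_i^t$ one atom $(i,t,\gamma)$ of size $2^{x_\gamma}$ for each cycle $\gamma$ through $i$. These sizes multiply to $2^{c_i}$, as required. If $(i,j)$ is the arc of $\gamma$ leaving $i$, define
$$\sigma(i,t,\gamma)=(j,\,t+\delta_{ij},\,\gamma).$$
This is a size-preserving bijection with property 1.

On such an arc, $t\le s+r_i$ is equivalent to $t+\delta_{ij}\le s+r'_j$. By (2), every atom $b$ therefore satisfies
$$\bar b\in\mathbf A^s\iff\overline{\sigma b}\in\mathbf A^s\cup\mathbf F^s .$$
Property 2 follows by induction on $k$.

In particular, the orbit of $a$ never returns to $a$, so its atoms are all distinct. The set $\mathbf A^s$ has only finitely many atoms after any given slice, so the backward ray reaches arbitrarily early slices. Likewise, the forward ray reaches arbitrarily late ones. Each step changes the slice by at most one, which gives property 3. Finally, a component that meets $\mathbf F^s$ contains such an orbit and so meets slice 0. This gives the last claim. □

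The next lemma performs the contraction while controlling both peak and work.

**Lemma 3** *Let $K$ be a finite chordal graph of width at most $q$, with its variables split into atoms, and let $\mathbf Z$ be a set of its variables. Suppose each atom $a$ of $\mathbf Z$ is given a set $B_a\ni a$ of atoms, all of size $d_a$. Suppose these sets are pairwise disjoint and each $\bar B_a$ is connected in $K$. Call $a$ and $b$ tied if $K$ has $q+1$ pairwise disjoint connected sets that each meet both $\bar B_a$ and $\bar B_b$.*

*Then $K[\mathbf Z]$ has a triangulation $K'$, of peak and work at most those of $K$, in which distinct variables $u,v$ are adjacent whenever every atom of $u$ is tied to every atom of $v$.*

Take a clique tree of $K$, and let $S_v$ be the subtree of cliques containing $v$. For atoms $a$ of $\mathbf Z$ and variables $v\in\mathbf Z$, put
$$U_a=\bigcup_{u\in\bar B_a}S_u,\qquad S'_v=\bigcap_{a:\,\bar a=v}U_a .$$
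Each $U_a$ is a subtree because $\bar B_a$ is connected. Each $S'_v$ is therefore a subtree, and it contains $S_v$. Let $K'$ be the intersection graph of the $S'_v$. It is chordal and contains $K[\mathbf Z]$.

*Adjacency.* Suppose $U_a$ and $U_b$ are disjoint. Some edge $\mathbf Q\mathbf Q'$ of the clique tree separates them, and $|\mathbf Q\cap\mathbf Q'|\le q$ because $\mathbf Q$ and $\mathbf Q'$ are distinct maximal cliques. Adjacent variables have intersecting subtrees. Hence any connected set that meets both $\bar B_a$ and $\bar B_b$ contains a variable whose subtree crosses this edge, that is, a variable of $\mathbf Q\cap\mathbf Q'$. So $a$ and $b$ are not tied.

Now let every atom of $u$ be tied to every atom of $v$. The subtrees $U_a$ of all these atoms intersect pairwise: by the preceding paragraph for atoms of different variables, and because they contain $S_u$ or $S_v$ otherwise. By the Helly property, $S'_u\cap S'_v\ne\emptyset$.

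*Costs.* Let $R$ be a nonempty set of atoms such that $\bar R$ is a clique of $K'$. By the Helly property, some node $\mathbf Q$ of the tree lies in $U_a$ for every $a\in R$. For each such $a$, choose $a^*\in B_a$ whose variable belongs to $\mathbf Q$, and let $R^*$ be the set of chosen atoms. The $B_a$ are disjoint, so $R^*$ has the same multiset of sizes as $R$. It also determines $R$, since $R=\{a:B_a\cap R^*\ne\emptyset\}$.

If $R$ consists of all atoms of a clique of $K'$, then $\|\bar R\|=\prod_{a\in R^*}d_a\le\|\mathbf Q\|$. This bounds the peak.

For the work, note that $d_v-1$ is the sum of $\prod_{a\in R}(d_a-1)$ over the nonempty sets $R$ of atoms of $v$. The work of a chordal graph is therefore the sum of $\prod_{a\in R}(d_a-1)$ over all nonempty $R$ for which $\bar R$ is a clique. The map $R\mapsto R^*$ sends the terms for $K'$ injectively to equal terms for $K$, and all terms are positive. □

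**Lemma 4** *Let $r$ be lightest, let $p\ge1$, and put $L=q(2\rho+1)+\rho$. Suppose that $\ell\ge p+D+2L$ and that $K$ is a triangulation of $G[1,\ell]$ of width at most $q$. Then $\mathrm{pk}(H_p)\le\mathrm{pk}(K)$ and $\mathrm{wk}(H_p)\le\mathrm{wk}(K)$.*

By (2), $\mathbf Z^1$ lies in the $p+D$ slices from $t_0=\min_jr_j+1$ to $t_1=\max_jr'_j+p$. After shifting and restricting $K$, we may assume that it triangulates $G[t_0-L,t_1+L]$.

Use the splitting of Lemma 2. For each atom $a$ of $\mathbf Z^1$, start with $B_a=\{a\}$ and extend it as follows.

- If $\bar a\in\mathbf F^0$, add its backward ray up to the first visit to slice $t_0-L$.
- If $\bar a\in\mathbf F^p$, add its forward ray up to the first visit to slice $t_1+L$.

An atom in both frontiers receives both rays.

We check the hypotheses of Lemma 3. The backward rays stay in $\mathbf A^0\cup\mathbf F^0$, so they never pass $t_1$. The forward rays avoid $\mathbf A^0$, so they never go below $t_0$. Hence each $\bar B_a$ is a connected set of $K$.

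After their first atoms, the backward rays lie in $\mathbf A^0$ and the forward rays lie outside $\mathbf A^p\cup\mathbf F^p$. These two regions are disjoint from each other and from $\mathbf Z^1$. Two rays in the same direction belong to different orbits, since by property 2 an orbit has at most one atom in a given frontier. So the $B_a$ are pairwise disjoint.

Let $a,b$ be atoms of $\mathbf F^0\cap C$ for a component $C$. For $k=0,\dots,q$, both of their backward rays visit slice $t_0-k(2\rho+1)$. The variables visited lie in $C$, so they are joined by a path that stays within $\rho$ slices of that slice. These $q+1$ paths lie in $K$ and are pairwise disjoint. Hence $a$ and $b$ are tied. The slices $t_1+k(2\rho+1)$ give the same conclusion for $\mathbf F^p\cap C$.

The graph $K'$ of Lemma 3 is therefore a triangulation of $H_p$. □

We will use the following consequence of Lemma 1 several times:
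$$D\le2n-1\quad\Longrightarrow\quad D+2L\le4n(q+1)-3.\tag{4}$$

### Proof of Proposition 1

Take an integer optimum $(r,y)$ of (3). Suppose its $2n$ coordinates miss an integer $u$ that lies between the smallest and the largest of them. No constraint has $y_j<u<r_i$, because $\delta_{ij}\ge-1$. Every constraint with $r_i<u<y_j$ has slack at least one, because $\delta_{ij}\le1$.

All coordinates above $u$ can thus be raised together by one, or lowered together by one, without losing feasibility. The objective is linear and we are at an optimum, so neither move changes it. Closing all gaps in this way, which amounts to replacing the coordinate values by their ranks up to a common shift, gives $D\le2n-1$.

When all $c_j=1$, program (3) is the dual of an assignment problem, and the Hungarian method finds an integer optimum in polynomial time. To build $H$, we must also decide which of its variables share a component. Suppose they lie in slices $t_0,\dots,t_1$. An excursion of a path outside these slices leaves from and returns to the same slice. By Lemma 1, it suffices to search $G[t_0-n,t_1+n]$.

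The vector $r=0$ has a frontier of size $w_i$. Now give lag $-1$ to the $w_t$ variables with a child in the next slice, and lag 0 to the others. The latter have no neighbor in the next slice, so $\mathbf F^0$ is contained in the slice-0 copies of the former. □

### Proof of Proposition 2

We maintain the following invariant. Before stage $s$, the set $\Sigma$ holds at most one scalar and at most one table for each component $C$, over variables of $\mathbf F^{(s-1)p}\cap C$.

These tables and the CPTs of stage $s$ are over cliques of $K^s$. A variable eliminated in Step 2 lies in $\mathbf A^{sp}$, so every CPT that mentions it has already been generated, and the elimination is valid. The order is perfect, so all tables remain over cliques. Afterwards, every nonscalar table is over a subset of some $\mathbf F^{sp}\cap C$. That set is a clique of $K^s$, and Step 3 restores the invariant. In the end every variable has been eliminated, which leaves $Pr(\mathbf e)$.

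By Lemma 2, a stage starts with at most $n+1$ tables, and it adds at most $np$. Each multiplication lowers the number of tables by one, and each summation removes one variable. So there are at most $nT$ operations of each kind.

Omitting Step 3 can only shrink the tables, and it turns the algorithm into ordinary elimination on the $T$-expansion. This proves the two inequalities. □

### Proof of Theorem 1

Replace all cardinalities by 2. Proposition 2 gives $\tau\le\mathrm{tw}(H)$. By (1), an optimal triangulation of $G_T$ restricts to a triangulation of $G[1,T-1]$ of width at most $\mathrm{tw}(G_T)\le\tau$. Lemma 4, with $p=1$ and $q=\tau$, now gives
$$\tau\le\mathrm{tw}(H)\le\mathrm{tw}(G_T)\le\tau\qquad\text{whenever }T\ge D+2L+2 .$$
So $\mathrm{tw}(H)=\tau$ for every narrowest lag vector. Choosing one with $D\le2n-1$ and using (4) gives the threshold $4n(\tau+1)$.

Suppose the slices are connected, so that $L=\tau$. Each slice $t$ with $\min_jr_j<t\le\max_jr'_j$ has a variable outside $\mathbf A^0$ and a variable in $\mathbf A^0\cup\mathbf F^0$. Being connected, it must meet $\mathbf F^0$. Hence $D\le|\mathbf F^0|$. By Lemma 2, $\mathbf F^0$ is a clique of $H$, so $|\mathbf F^0|\le\tau+1$. Therefore $D+2L+2\le3(\tau+1)$. □

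### Proof of Theorem 2

A variable eliminated by PVE_DG at stage $s$ lies outside $\mathbf A^{s-1}\cup\mathbf F^{s-1}$, so it occurs in no CPT of a lower stage. With this observation, the proof of Proposition 2 applies to PVE_DG with the two frontiers exchanged.

Fix a query $X\in\mathbf Z^s\cap C$. The forward stages below $s$ sum out exactly $\mathbf A^{s-1}$. The backward stages above $s$ sum out exactly the complement of $\mathbf A^s\cup\mathbf F^s$. Their outputs and the CPTs of stage $s$ therefore multiply to $Pr(\mathbf Z^s,\mathbf e)$. Tables of other components share no variable with those of $C$. Together with the scalars, they contribute a constant factor to the marginal of $X$, and this factor is positive since $Pr(\mathbf e)>0$. So Step 3 of PVE returns $Pr(X\mid\mathbf e)$.

The algorithm holds $O(n)+2m=O(n)$ tables, each over at most $w+1$ variables. The sweeps take $O(nT)$ table operations, and each query takes $O(n)$ more. The remaining claims are Theorem 1. □

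### Proof of Theorem 3

Slice 1 lies in $\mathbf A^0$, so the stages $s\ge1$ are unaffected by its structure. Every CPT not assigned to one of these stages is over a clique of $H^\circ$. We call these the *initial* CPTs.

Run PVE_DG down to stage 1. It leaves tables $\beta_C^1$, which we regard as tables over the cliques $\mathbf F^0\cap C$ of $H^\circ$. Finishing with an optimal order for $H^\circ$ shows that $\mathrm{tw}(G^\circ_T)\le\tau^\circ$.

To answer queries, perform Shenoy–Shafer propagation on a binary jointree of width at most $\tau^\circ$ whose leaves hold the initial CPTs and the $\beta_C^1$ [13]. For each leaf, this computes the product of all other tables summed down to the variables of that leaf. It uses a number of tables and table operations linear in the number of leaves, which is $O(\min(n^2,nT))$.

This gives the marginals in $\mathbf Z^\circ$. For the other queries, let $\alpha_C^0$ be the message sent to the leaf holding $\beta_C^1$. Up to a constant, it is the result of summing out all variables outside $C\setminus\mathbf A^0$ from the CPTs that are initial or lie outside $C$. Start the forward sweep at stage 1 with these tables. The sweep treats components independently, so Step 3 of PVE is correct as before. The stated time and space bounds follow.

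For the lower bound, replace all cardinalities by 2, put $q=\tau^\circ$, and let $T\ge4n(q+1)$. Let $K$ be an optimal triangulation of $G_T^\circ$. Its width is at most $q$, and it contains $G[2,T-1]$. Lemma 4 and (4) give $\mathrm{tw}(H)\le\mathrm{tw}(G_T^\circ)$.

Next apply Lemma 3 to $K$ and $\mathbf Z^\circ$. For an atom of $\mathbf F^0$, let $B_a$ be its forward ray up to the first visit to slice $T-1$. For other atoms, let $B_a=\{a\}$. By Lemma 2 these sets are disjoint. The rays avoid $\mathbf A^0$, so they lie in $G[2,T-1]$.

Every ray visits all of the slices $D+2,\dots,T-1$, and there are at least $(q+1)(2n-1)$ such slices. Choose $q+1$ disjoint runs of $2n-1$ consecutive slices among them. By Lemma 1, two rays in the same component are joined within each run, so their atoms are tied. Lemma 3 now yields a triangulation of $H^\circ$, and $\mathrm{tw}(H^\circ)\le\mathrm{tw}(G_T^\circ)$. □

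### Proof of Theorem 4

By (1), $\mathrm{pk}(G_T)$ is nondecreasing, and Proposition 2 gives $P\le\mathrm{pk}(H)$. All cardinalities are at least 2, so a triangulation of $G_T$ of minimum peak has width at most $q=\lfloor\log_2P\rfloor-1$. Restricting it to $G[1,T-1]$ and applying Lemma 4 gives
$$\mathrm{pk}(H)\le\mathrm{pk}(G_T)\le P\qquad\text{whenever }T\ge D+2L+2.$$
For a lightest lag vector with $D\le2n-1$, this covers all $T\ge4n\log_2P$ by (4). The complexity bounds follow from the table counts in the proof of Theorem 2. □

### Proof of Theorem 5

Let $\ell$ be the least positive integer with $\ell\ge16n(\log_2(n\ell P)+1)/\varepsilon$. Then $\ell=O((n/\varepsilon)\log(nP/\varepsilon))$. Put
$$q=\lfloor\log_2(n\ell P)\rfloor,\qquad p=\ell-4n(q+1),\qquad M=\mathrm{wk}(G[1,\ell]).$$
We have $p\ge(1-\varepsilon/4)\ell$. Hence $\ell/p\le1+\varepsilon/3$ and $p\ge D$.

The graph $G[1,\ell]$ has $n\ell$ variables and an order of peak at most $P$, so $M\le n\ell P$. A triangulation of work $M$ has peak at most $2M$, and therefore width at most $q$. Lemma 4 and (4) give $\mathrm{wk}(H_p)\le M$.

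*Upper bound.* Each stage of PVE_PD follows part of a perfect order of $K^s$, so it performs at most $M$ additions. Variable $X_j^t$ is eliminated in stage $\lceil(t-r_j)/p\rceil$. Hence at most $(T+D)/p+2\le T/p+3$ stages eliminate anything. With $x=T/\ell$, the number of additions is at most
$$\big((1+\varepsilon/3)x+3\big)M .$$

*Lower bound.* By (1), $G_T$ contains $\lfloor(T-1)/\ell\rfloor\ge x-1$ disjoint copies of $G[1,\ell]$. A triangulation of $G_T$ induces a triangulation of each copy, and no nonempty clique lies in two copies. Therefore
$$\mathrm{wk}(G_T)\ge(x-1)M .$$

If $T\ge10p/\varepsilon$, then $x\ge15/(2\varepsilon)$, and so $(1+\varepsilon/3)x+3\le(1+\varepsilon)(x-1)$. This proves the bound on additions.

*Space.* A stage has at most $np$ CPTs and $O(n)$ incoming and outgoing tables. Each is over a clique of a shifted copy of $H$, so it has at most $P$ entries by Theorem 4. The product tables of Step 2 have total size at most $2M\le2n\ell P$. The space is thus $O(npP)$. □
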